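# The minimal size of piecewise linear multi-layered perceptrons: a case study for shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a multi-layered perceptron must be in order to solve the shortest path problem exactly for all real costs in $[0,1]$. The units may have arbitrary piecewise linear response functions and arbitrary real weights, and connections may skip layers. Consider a graph with $\ell$ stages of $w$ states and a perceptron with $d\ge2$ hidden layers, and let $m=\lfloor d/2\rfloor$ and $K=\ell^{1/m}$. If $w\ge(3m)^4$ and $K\ge 8$, the minimal size lies between $w^{K/16}$ and $3m\ell\,w^{2K+4}$. The upper bound is obtained by $m$ nested complete enumerations, using hard-limiting and rectifier units. For acyclic graphs with $n$ nodes and fixed $d$, the logarithm of the minimal size is therefore $n^{1/m}$ up to a factor $O(\log n)$. Lower bounds with $1/d$ in place of $1/m$ hold for integer costs of sublinear length, and also for real costs and piecewise polynomial response functions of bounded degree.

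*Key words:* minimal multi-layered perceptrons, shortest paths, dynamic programming, lower bounds, size–depth trade-off

## 1 Introduction

The design of a feed-forward network starts with a choice of the number of layers and the number of units, and for most tasks the smallest possible choice is unknown. Zwietering, Aarts & Wessels [12] proposed to study this question for combinatorial optimization problems. For sorting, they reduced a three-layered perceptron based on complete enumeration to one of quadratic size. They ended with the challenge of finding *efficient* perceptrons, having a fixed number of layers and polynomial size, for other problems with fast parallel algorithms. The example they named is the shortest path problem.

If all units are hard-limiting, the first layer is already an obstacle. Every hyperplane across which the optimal path changes needs a unit of its own, and there are exponentially many such hyperplanes. This argument fails as soon as units can pass numbers on to later layers. With rectifier (ReLU) units, dynamic programming yields networks of polynomial size but growing depth; see Hertrich & Sering [5] for constructions of this kind. If size is disregarded, two hidden layers of rectifiers suffice; see Brunck, Hertrich, Ruess, Stade & Yehudayoff [1]. What remains is the trade-off between size and depth.

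The best lower bound known to us comes from parametric optimization. When the costs in an $n$-node graph move along a line, the shortest path can change $n^{\Omega(\log n)}$ times; see Carstensen [2] and Mulmuley & Shah [7]. Counting linear pieces then gives size $n^{\Omega((\log n)/d)}$ for a fixed number $d$ of hidden layers. By a result of Gusfield [4], counting pieces on a line cannot give more than $n^{O(\log n)}$.

We show that the true size is exponential and determine the exponent. For piecewise linear units and exact solutions on real costs, every two hidden layers can perform one complete enumeration. Up to a constant factor in the exponent, a fixed number of layers cannot be used in a better way on a graph with sufficiently many stages and states.

The proof removes layers by restricting the inputs to a set on which these layers are affine. Safran, Reichman & Valiant [10] and Safran [8] used this principle, one layer at a time, to prove polynomial lower bounds for the maximum function. Safran [9] proved an exponential depth hierarchy for rectifier networks, using specially constructed functions. Our instances shift bundles of parallel paths by means of quadratic costs, an idea taken from [2, 7]. The new ingredient is a way of choosing the shifts that removes two layers at once, even when they are exponentially wide.

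Section 2 formalizes the problem and gives the upper bound. In Sections 3.1 and 3.2 we remove the first and the second hidden layer, respectively, and obtain the matching lower bound. Section 3.3 treats integer costs and polynomial response functions. Section 4 relates the results to parallel algorithms, and Section 5 lists what remains open.

## 2 Reformulation and first results

The problem $SP(w,\ell)$ has $w$ states and $\ell$ stages. An instance consists of arc costs $x_t(u,v)\in[0,1]$, for $t=1,\dots,\ell$ and $u,v\in\{1,\dots,w\}$. A *path* is a sequence of states $\pi=(v_0,\dots,v_\ell)$, and we wish to minimize

$$
c(\pi;x)=\sum_{t=1}^{\ell}x_t(v_{t-1},v_t). \tag{1}
$$

This is the general deterministic dynamic programming problem with $w$ states and horizon $\ell$.

A response function is *piecewise linear* if it has finitely many *breakpoints* and is affine on each of the remaining open intervals. It need not be continuous. Examples are the rectifier $\lambda_+=\max(\lambda,0)$ and the hard-limiter $\Theta$, which equals 1 for $\lambda\ge0$ and 0 otherwise.

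**Definition 1** In a *perceptron with $d$ hidden layers*, each unit applies its own piecewise linear response function to an affine combination of the inputs and of the units in earlier layers. The outputs are affine combinations of the inputs and all units. The *size* is the number of breakpoints, summed over the units.

For hard-limiters and rectifiers the size is the number of units. Hard-limiting output units, as used in [12], count as one more hidden layer.

**Definition 2** A perceptron *solves* a problem if it outputs the minimal cost for every instance, or if it outputs the 0–1 incidence vector of an optimal solution for every instance.

Our lower bounds hold for both kinds of output, and our construction provides both. We repeatedly use that substituting affine functions for the inputs increases neither the size nor the number of layers.

The upper bound applies the enumerative construction of [12] recursively.

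**Theorem 1** *Let $m\ge1$ and $K=\ell^{1/m}$. Then $SP(w,\ell)$ is solved by a perceptron with $2m$ hidden layers and at most $3m\ell\,w^{2K+4}$ hard-limiting and rectifier units.*

**Proof**
Let $k=\lceil K\rceil$. For $i=0,\dots,m$, divide the stages into consecutive *segments of level $i$* of $k^i$ stages each, the last one possibly shorter. There is one segment of level $m$.

For every segment of level $i<m$ and every pair of end states we compute the minimal cost of crossing the segment, and the incidence vector of one optimal crossing. These quantities will be affine combinations of the inputs and the first $2i$ layers. For $i=0$ they are inputs and constants.

A segment of level $i\ge1$ consists of at most $k$ segments of level $i-1$. A *candidate* $\pi$ specifies the states at all their ends. Its cost $C_\pi\in[0,\ell]$ and its arc indicators $Z_\pi(e)$ are available from level $i-1$. Two candidates *compete* if they have the same first and last state; on level $m$ all candidates compete.

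Order the candidates arbitrarily. Layer $2i-1$ contains the unit $\Theta(C_{\pi'}-C_\pi)$ for each competing pair $\pi<\pi'$, and $\pi$ wins the comparison if this unit equals 1. The number $\Lambda_\pi$ of comparisons lost by $\pi$ is affine in these units. In each class of competitors exactly one candidate has $\Lambda_\pi=0$, and it is optimal. Layer $2i$ contains the units

$$
(C_\pi-\ell\Lambda_\pi)_+\qquad\text{and}\qquad(Z_\pi(e)-\Lambda_\pi)_+ .
$$

Summing them over a class gives the required quantities, and on level $m$ the outputs.

Each level uses at most $\ell w^{2k+2}+\ell w^{k+1}+\ell w^{k+3}\le3\ell w^{2k+2}$ units, and $k\le K+1$. $\square$

## 3 Main Results

If a unit has argument $\lambda(x)$ and breakpoint $t$, we call $h(x)=\lambda(x)-t$ a *test*. The size $s$ is the number of tests. On a set of inputs where all tests of a unit have constant sign, the unit is an affine function of its argument and can be absorbed into the later layers. Away from its breakpoints, a response function can be written as

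$$
\rho(\lambda)=\alpha\lambda+\beta+\sum_t\operatorname{sgn}(\lambda-t)\big(\alpha_t(\lambda-t)+\beta_t\big). \tag{2}
$$

We need costs of many different magnitudes. Let $E=\mathbb R[\epsilon]$ be ordered by the behaviour for small $\epsilon>0$, so that a nonzero polynomial has the sign of its lowest nonzero coefficient. Put $E_a=\epsilon^aE$. An element outside $E_a$ keeps its sign when an element of $E_a$ is added to it.

A perceptron can be evaluated over $E$, since it only adds, multiplies by real weights and compares. For a given input over $E$, the result agrees with the real evaluation for all sufficiently small $\epsilon>0$. In Sections 3.1 and 3.2 we allow biases in $E$, but all weights remain real.

**Definition 3** A *skeleton of order $a\ge1$* consists of finite nonempty sets $B_1,\dots,B_r\subset\mathbb Z^2$, one for each *position*, and fixed transition costs $c_t:B_{t-1}\times B_t\to E_a$. An instance consists of state costs $y_t(v)\in E_a$ for $v\in B_t$. The problem is to minimize

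$$
\sum_{t=2}^r c_t(v_{t-1},v_t)+\sum_{t=1}^r y_t(v_t).
$$

The incidence vector of a path has the entries $1_{v_t=v}$.

Fix integers $b\ge3$ and $q\ge1$, and let $\Sigma=\{0,\dots,b-1\}^2$ be the set of *shifts*.

**Definition 4** Let $P$ be a skeleton of order $a$ with $r$ positions, such that $a^+=a-3r(2q+1)-1\ge1$. Its *expansion* $P^+$ is the following skeleton of order $a^+$.

- Each position of $P$, with set $B$, is replaced by a *block* of positions $0,\dots,2q+1$. The first and the last have the set $B$, and the others have the set $B+\Sigma$.
- Consecutive blocks are joined by the transition costs of $P$.
- The $r(2q+1)$ transitions inside the blocks are called *steps*. From left to right they receive the exponents $e=a^+,a^++3,\dots,a-4$. The step with exponent $e$ has the cost

$$
c(u,v)=\epsilon^{e}(v_1-u_1)^2+\epsilon^{e+1}(v_2-u_2)^2 . \tag{3}
$$

Up to and including Lemma 5, we consider a perceptron with $d\ge2$ hidden layers that solves $P^+$ and has size

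$$
s<(b/2)^q. \tag{4}
$$

We construct an instance near which $P^+$ behaves as $P$, while the first two hidden layers are affine.

### 3.1 Removing The First Hidden Layer

Start with the instance $x=0$ and treat the steps from left to right. Within a block, $x_j$ denotes the vector of state costs at position $j$, and step $j$ leads from position $j-1$ to position $j$. We select shifts $\sigma^1,\dots,\sigma^{2q}\in\Sigma$ and put $\sigma^0=\sigma^{2q+1}=0$. For $u\in B$, the *lane* of $u$ is the path through the block that visits $u+\sigma^j$ at position $j$.

To treat step $j$, with exponent $e$, we choose the shift $\sigma=\sigma^j$, a number $\theta\in(0,\frac12)$, and a real function $\gamma$ on the states of position $j$. With $\delta=\sigma-\sigma^{j-1}$ we set

$$
x_j(v)=-2\epsilon^{e}(\delta_1+\theta)v_1-2\epsilon^{e+1}\delta_2v_2+\epsilon^{e+2}\gamma(v). \tag{5}
$$

We then refund to every lane what it pays in this step:

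$$
x_0(u)\leftarrow x_0(u)-c(u+\sigma^{j-1},u+\sigma)-x_j(u+\sigma)\qquad(u\in B). \tag{6}
$$

All changes made in this step or later lie in $E_e$.

**Lemma 1** *After all steps have been treated, every lane has cost 0. Every other path through a block has a positive cost that lies outside $E_{a-1}$.*

**Proof**
The first statement follows from (6). Suppose that a path starts in $u$ and first leaves its lane in step $j$, where it goes to $u+\sigma^j+\eta$ with $\eta\in\mathbb Z^2\setminus\{0\}$. Its earlier steps are refunded exactly, and its later steps and refunds lie in $E_{e+3}$. By (3), (5) and (6), its cost modulo $E_{e+2}$ is

$$
\epsilon^e\eta_1(\eta_1-2\theta)+\epsilon^{e+1}\eta_2^2 .
$$

This is positive, because $0<2\theta<1$. Finally, $e+1\le a-3$. $\square$

A test $h$ in the first layer is an affine function of $x$ with a real gradient $\nabla h$. We disregard such tests if $\nabla h=0$, since their units are constant. Let $\nabla_jh$ be the part of the gradient that belongs to position $j$ of the current block.

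Before a step with exponent $e$, we call $h$ *open* if $h(x)\in E_e$. After that step, we call it open if $h(x)\in E_{e+3}$. Otherwise $h$ is *closed*. A closed test stays closed and keeps its sign.

For a real function $f$ on $B$, let $T_\sigma f$ be its translate. Thus $(T_\sigma f)(u+\sigma)=f(u)$, and $T_\sigma f$ vanishes outside $B+\sigma$.

**Lemma 2** *In step $j$ we can fix $\theta$ and $\gamma$ such that the following holds for every admissible shift $\sigma$ and every first-layer test $h$.*

*(i) If $h$ is open after the step, then $\nabla_jh=T_\sigma\nabla_0h$.*

*(ii) If $\nabla_0h=0$ and $\nabla_jh\ne0$, then $h$ is closed after the step, and its sign depends on at most one of the coordinates $\sigma_1,\sigma_2$.*

**Proof**
(i) By (5) and (6), the step changes the coefficient of $\epsilon^{e+2}$ in $h(x)$ by

$$
\langle\nabla_jh-T_\sigma\nabla_0h,\ \gamma\rangle .
$$

If the vector on the left is nonzero, the new coefficient vanishes only for $\gamma$ in a certain affine hyperplane. There are finitely many pairs $(h,\sigma)$, and we take $\gamma$ outside all these hyperplanes.

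(ii) The test is closed by (i). If it was closed before, its sign does not depend on $\sigma$. So assume that it was open, and put $\mu=\sum_v\nabla_jh(v)\,v_1$. The refund (6) does not affect $h$.

If $\mu=0$, the new value of $h$ does not depend on $\sigma_1$. If $\mu\ne0$, the new coefficient of $\epsilon^e$ has the form $\kappa-2(\delta_1+\theta)\mu$, where $\kappa$ is the old coefficient. By avoiding finitely many values of $\theta$, we make this nonzero for all such $h$ and all $\sigma_1$. It then determines the sign of $h$, and it does not depend on $\sigma_2$. $\square$

From now on $\theta$ and $\gamma$ are always fixed in this way, so that only the shifts remain to be chosen.

**Lemma 3** *In each block we can choose $\sigma^1,\dots,\sigma^q$ such that, for every $j\ge q$ and regardless of the later shifts, all first-layer tests that depend on one of the positions $0,\dots,j$ are closed after step $j$.*

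**Proof**
Consider the open tests with $\nabla_0h\neq0$. Different translates of a nonzero function of finite support are different. Hence, by Lemma 2(i), each of these tests stays open for at most one of the $b^2$ shifts. Some shift therefore leaves at most a fraction $b^{-2}$ of them open. By (4), none is left after $q$ steps.

A test that is open after step $j\ge q$ thus has $\nabla_0h=0$. It was also open after every earlier step, so Lemma 2(i) gives $\nabla_ih=0$ for all $i\le j$. $\square$

In particular, every first-layer test is closed once all blocks have been treated.

### 3.2 Removing The Second Hidden Layer

When the signs of all first-layer tests are fixed, a test $p$ of the second layer is affine. By (2), its gradient has the form

$$
g_p=l_p+\sum_h\alpha_{ph}\operatorname{sgn}(h)\,\nabla h, \tag{7}
$$

where the real vector $l_p$ and the real numbers $\alpha_{ph}$ do not depend on the signs. The part $g_{p,j}$ that belongs to position $j$ is determined as soon as all tests with $\nabla_jh\ne0$ are closed.

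The argument of Lemma 3 does not apply to $p$, because $g_p$ changes with the shifts and may follow a lane. The next lemma shows that it can only rarely follow both coordinates of a shift.

**Lemma 4** *In each block we can choose $\sigma^{q+1},\dots,\sigma^{2q}$ such that every second-layer test $p$ satisfies either $g_{p,0}=0$, or $g_{p,j}\ne T_{\sigma^j}g_{p,0}$ for some $j$.*

**Proof**
By Lemma 3, all vectors $g_{p,0}$ are determined after step $q$. Fix $p$ with $f=g_{p,0}\ne0$, and consider a step $j$ with $q<j\le2q$. Every test that is open before this step has $\nabla_0h=0$. Hence (7) and Lemma 2(ii) show that, as a function of the shift $\sigma$ chosen in this step,

$$
g_{p,j}=\varphi(\sigma_1)+\psi(\sigma_2)
$$

for certain vector-valued functions $\varphi$ and $\psi$. All these vectors lie in one space of dimension at most $2b$.

On the other hand, the $b^2$ translates $T_\sigma f$ are linearly independent. To see this, identify $f$ with the Laurent polynomial $\sum_uf(u)X^{u_1}Y^{u_2}$. A nontrivial linear combination of its translates is then a product of two nonzero Laurent polynomials, and is therefore nonzero.

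Consequently $g_{p,j}=T_\sigma f$ holds for at most $2b$ of the $b^2$ shifts. Among the tests with $g_{p,0}\ne0$ that have satisfied this equation in all steps $q+1,\dots,j-1$, a suitable shift lets at most a fraction $2/b$ satisfy it again. By (4), none is left after $q$ steps. $\square$

**Lemma 5** *If $P^+$ is solved by a perceptron with $d\ge2$ hidden layers and size $s<(b/2)^q$, then $P$ is solved by a perceptron with $d-2$ hidden layers and size at most $s$.*

**Proof**
Construct $x$ by applying Lemmas 3 and 4 to each block in turn. On the set of instances congruent to $x$ modulo $E_{a-1}$, the first layer is affine, and every second-layer test $p$ is affine with gradient $g_p$.

Let $Z$ be the real span of the incidence vectors of all lanes. If $g_p\in Z$, then $g_{p,j}=T_{\sigma^j}g_{p,0}$ for all $j$ in every block, and Lemma 4 gives $g_p=0$. So every nonzero $g_p$ defines a nonzero linear function on $Z^\perp$. We can therefore choose $\zeta\in Z^\perp$ such that

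$$
x^*=x+\epsilon^{a-1}\zeta
$$

gives $p(x^*)$ a nonzero coefficient of $\epsilon^{a-1}$ whenever $g_p\ne0$. On the instances congruent to $x^*$ modulo $E_a$, all tests of the first two layers now have constant sign. There the units of these layers are affine functions with real coefficients and constant terms in $E$.

Given an instance $y$ of $P$, add $y_t$ to $x^*$ at position 0 of the $t$-th block. By Lemma 1, an optimal path for the resulting instance follows a lane in every block. Every lane still has cost 0 at $x^*$, since $\zeta\in Z^\perp$, and it ends in the state in which it starts. Hence a path made of lanes costs exactly as much as its sequence of starting states costs in $P$.

We substitute this instance into the perceptron and absorb the first two layers. If the output is an incidence vector, we keep only the entries at the positions 0. The result solves $P$. $\square$

The induction ends with a known type of obstruction. It was used for sorting in [11], and by Mukherjee & Basu [6] for the maximum of three numbers. We include a proof for the present model.

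**Lemma 6** *A skeleton with one position and three states is not solved by a perceptron with one hidden layer.*

**Proof**
Let $e$ exceed the order of the skeleton and the degrees of all biases. Consider the vectors $\omega\in\mathbb R^3$ that have distinct entries and are not orthogonal to the gradient of any nonconstant test. They form a dense set that is symmetric about 0. At the input $\epsilon^e\omega$, a test with $h(0)\ne0$ has the sign of $h(0)$. By (2), every output has the form

$$
F(\omega)=\kappa+\epsilon^e\langle l,\omega\rangle+\sum_{h:\,h(0)=0}\Big(\alpha_h\epsilon^e\,|\langle\nabla h,\omega\rangle|+\beta_h\operatorname{sgn}\langle\nabla h,\omega\rangle\Big),
$$

with $\kappa\in E$ and with $l$, $\alpha_h$ and $\beta_h$ real.

The constant coefficient of $F(\omega)+F(-\omega)$ does not depend on $\omega$. For incidence vectors, however, this sum marks the smallest and the largest entry of $\omega$.

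The coefficient of $\epsilon^e$ in $F(\omega)-F(-\omega)$ is linear in $\omega$. For the minimal cost, however, it equals $\min\omega+\max\omega$. This continuous function is 1 at each unit vector and 2 at their sum, so it is not linear on a dense set. $\square$

**Theorem 2** *Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $K=\ell^{1/m}$, and suppose that $w\ge(3m)^4$ and $K\ge8$. Every perceptron with $d$ hidden layers and piecewise linear response functions that solves $SP(w,\ell)$ for all real costs in $[0,1]$ has size at least $w^{K/16}$.*

**Proof**
Take $b=\lfloor(\sqrt w-1)/m\rfloor$ and $q=\lfloor K/2\rfloor-1$. Then

$$
b\ge\sqrt w/m-2\ge3w^{1/4}-2\ge2w^{1/4},\qquad q\ge K/4,
$$

so it suffices to prove $s\ge(b/2)^q$.

Let $P_0$ have one position, with the states $(0,0)$, $(1,0)$ and $(0,1)$. Take its order so large that the expansions $P_{i+1}=P_i^+$ are defined for all $i<m$. The skeleton $P_m$ has $(2q+2)^m\le\ell$ positions. Its states lie in $\{0,\dots,mb\}^2$, a set of at most $w$ points, which we regard as states of $SP(w,\ell)$.

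Add positions with a single state and zero costs at the ends of $P_m$, so that the positions are $0,\dots,\ell$. For an instance $y$ of $P_m$ put

$$
x_t(u,v)=\begin{cases}\frac12+c_t(u,v)+y_t(v),&u\in B_{t-1},\ v\in B_t,\\[2pt] 1,&\text{otherwise.}\end{cases}
$$

For all sufficiently small $\epsilon>0$ this is an instance of $SP(w,\ell)$. It has the same optimal paths as $y$, and its minimal cost is larger by $\ell/2$. So the given perceptron yields one of no larger size that solves $P_m$. After adding an empty layer if necessary, it has $2m+1$ hidden layers.

If $s<(b/2)^q$, then $m$ applications of Lemma 5 give a perceptron with one hidden layer that solves $P_0$. This contradicts Lemma 6. $\square$

For fixed $d$, and under the conditions of Theorem 2, the minimal size is thus $w^{\Theta(\ell^{1/\lfloor d/2\rfloor})}$. We now express this in terms of more familiar problems.

**Corollary 1** *For real costs in $[0,1]$ and piecewise linear response functions the following holds.*

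*(i) Fix $d\ge2$ and let $m=\lfloor d/2\rfloor$. The minimal size for the shortest path from node 1 to node $n$ in the complete acyclic digraph on $n$ nodes is at least $2^{\Omega(n^{1/m})}$ and at most $2^{O(n^{1/m}\log n)}$.*

*(ii) The lower bound in (i) also holds for the $n\times n$ assignment problem.*

*(iii) For $SP(n,n)$, a number of hidden layers of order $\log n$ is necessary and sufficient for polynomial size.*

**Proof**
(i) For the lower bound, embed the graph of $SP(w,\ell)$ with $w=(3m)^4$ and $\ell=\lfloor(n-2)/w\rfloor-1$. Divide its costs by $\ell+1$, join it to nodes 1 and $n$ by arcs of cost 0, and give all other arcs cost 1.

For the upper bound take $w=\ell=n$. In every stage, give the arc $(u,v)$ its original cost divided by $n$ if $u<v$, cost 0 if $u=v$, and cost 1 if $u>v$. Raise to 1 the cost of starting in a state other than 1 or ending in a state other than $n$. Now apply Theorem 1, and add up the indicators of an arc over the stages.

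(ii) Use the costs just described as a matrix with rows $1,\dots,n-1$ and columns $2,\dots,n$. An optimal assignment avoids the entries with $u>v$. It therefore consists of a shortest path from 1 to $n$ together with fixed points.

(iii) Sufficiency is Theorem 1 with $m=\lceil\log_2n\rceil$. Conversely, suppose that the size is at most $n^C$ with $C\ge1$, and that $m\le\log_8n$. For large $n$, Theorem 2 applies and gives $n^{1/m}\le16C$. $\square$

### 3.3 Integer Costs And Polynomial Response Functions

Theorem 2 uses costs of unlimited precision and piecewise linear units. If we remove only one layer at a time, either of these assumptions can be relaxed, and simpler graphs suffice.

**Definition 5** A *chain* consists of one *initial arc*, followed in series by $q$ pairs of parallel arcs. Its $2^q$ paths are called *routes*. The graph $G_0$ consists of two parallel arcs from the source to the sink, and $G_{i+1}$ arises from $G_i$ by replacing every arc by a chain.

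The graph $G_d$ is series-parallel and has $N=2(2q+1)^d$ arcs. For piecewise polynomial response functions, the size is again the total number of breakpoints.

**Theorem 3** *Consider a perceptron with $d\ge1$ hidden layers and size $s$ for the shortest path problem on $G_d$.*

*(i) If its response functions are piecewise polynomial of degree at most $D$, where $D\ge1$, and it is correct for all real costs in $[0,1]$, then $s\ge2^q/D^{d-1}$.*

*(ii) If its response functions are piecewise linear and it is correct for all integer costs from $0$ to $4(6qN2^q)^d$, then $s\ge2^{q-1}$.*

For fixed $d$ and $D$, both bounds are $2^{\Omega(N^{1/d})}$, and the costs in (ii) have $O(N^{1/d})$ bits.

**Proof**
All paths of $G_d$ have equally many arcs. So we may translate the range of the costs to make it symmetric about 0.

Call an instance $x^*$ of $G_{i+1}$ *balanced* if every chain has a unique shortest route and this route has cost 0. Adding numbers $y$ to the initial arcs of a balanced instance produces the shortest path problem on $G_i$ with costs $y$. In both parts we assume that the bound fails, and find a balanced instance that fixes the signs of all tests in one layer.

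(i) Suppose that, after $j<d$ such substitutions, the perceptron solves the problem on $G_{d-j}$ near 0, and that its first $j$ layers are polynomials of degree at most $D^j$ there. Let $\Pi$ be the product of those tests in layer $j+1$ that are not identically zero. Its degree is at most $sD^{d-1}<2^q$.

Choose costs for the paired arcs such that $\Pi$ remains a nonzero polynomial in the costs of the initial arcs, and such that the routes of each chain have distinct costs. For each initial arc there are then $2^q$ values that give some route of its chain cost 0. A nonzero polynomial of degree less than $2^q$ does not vanish on the whole product of these sets. Hence we can select one route in each chain such that $\Pi$ does not vanish identically on the subspace $L$ where all selected routes have cost 0.

The points of $L$ at which the selected routes are strictly shortest form a nonempty, relatively open cone. This cone contains points $x^*$ arbitrarily close to 0 with $\Pi(x^*)\ne0$. Such a point is balanced, and near it layer $j+1$ is polynomial of degree at most $D^{j+1}$.

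After $d$ substitutions the outputs are polynomials near 0 that solve the problem on $G_0$. This is impossible.

(ii) Suppose that a perceptron of size $s<2^{q-1}$ is correct on $G_{i+1}$ for all integer costs of absolute value at most $6qN2^qr$, where $r$ is a positive integer. We show that one layer fewer suffices for $G_i$ and integer costs of absolute value at most $r$.

Put $M=5N2^qr$. In each pair, select one arc at random. Give it the cost $-\xi$ and give the other arc the cost $\eta$, where $\xi$ and $\eta$ are uniform on $\{1,\dots,M\}$ and all choices are independent. Give each initial arc the sum of the numbers $\xi$ in its chain. This instance $x^*$ is balanced. Since $qM+r\le6qN2^qr$, adding $y$ with $\|y\|_\infty\le r$ keeps it in the permitted range.

A first-layer test $h$ that does not depend on any initial arc is constant in $y$. Otherwise, scale $h$ so that its coefficient is 1 on some initial arc and at most 1 in absolute value on all initial arcs. Its sign is then independent of $y$ if $|h(x^*)|>Nr$.

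Consider a pair in the chain of that initial arc, and let $\mu$ be the coefficient of $h$ on the first arc of the pair. If this arc is selected, $\xi$ has the coefficient $1-\mu$ in $h(x^*)$. If it is not, $\eta$ has the coefficient $\mu$. One of these two numbers is at least $\frac12$ in absolute value.

So, with probability at least $1-2^{-q}$, one of the variables $\xi,\eta$ has a coefficient of absolute value at least $\frac12$. In that case $|h(x^*)|\le Nr$ has probability at most $(4Nr+1)/M\le2^{-q}$. As $s\,2^{1-q}<1$, some $x^*$ makes the whole first layer affine in $y$.

After $d$ repetitions we have $r=2$ and affine outputs for $G_0$. At the costs $(-2,0)$, $(-1,0)$ and $(1,0)$, the minimal costs are $-2,-1,0$, and the indicators of the first arc are $1,1,0$. Neither is affine. $\square$

## 4 Discussion

For $k=2$, the perceptron of Theorem 1 is the usual parallel shortest path algorithm, which multiplies $(\min,+)$-matrices along a binary tree. Larger values of $k$ give a flatter tree, at the price of enumerating $w^{k-1}$ candidates per entry. Theorem 2 shows that subtraction, arbitrary real weights and discontinuous units do not essentially lower this price.

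Corollary 1(iii) also follows from the parametric bounds in [2, 7], and is recovered here as one end of the trade-off. The method of Section 3 does not rest on counting pieces. In a series-parallel graph with $N$ arcs, the minimal cost has at most $N$ pieces on any line, and yet Theorem 3 gives an exponential bound. Since $\min(\lambda,\lambda')=\lambda-(\lambda-\lambda')_+$, the minimal cost on $G_d$ is computed with $d+1$ hidden layers and fewer than $N$ rectifiers. Exponential gaps between consecutive depths, of the kind studied in [9], thus occur for an ordinary optimization problem.

For circuits of AND and OR gates, a trade-off of similar shape is known for detecting short paths; see Chen, Oliveira, Servedio & Tan [3]. That result does not cover threshold units. Our bounds, in turn, concern perceptrons that receive each cost as one number, as in [12]. They imply nothing about threshold circuits that receive the binary digits of the costs.

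## 5 Concluding Remarks

For piecewise linear units and real costs, the challenge posed in [12] has a negative answer. Sorting and shortest paths both have fast parallel algorithms, but only sorting has an efficient perceptron. For shortest paths with sufficiently many stages and states, nested complete enumeration is optimal at every fixed depth $d\ge2$, up to a constant factor in the exponent.

Several questions remain open.

- For graphs measured only by their number of nodes, a factor $\log n$ separates the exponents in Corollary 1(i).
- For integer costs of polynomial length, our results leave the exponent between $1/d$ and $1/\lfloor d/2\rfloor$.
- The lower bounds apply to perceptrons with rectifiers only, but Theorem 1 also uses hard-limiters. We do not know whether rectifiers alone attain the same size on real costs.
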